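\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{{\mathbb E}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\ind}{{\mathbf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Mean Cycle Time up to an Absolute Factor\\ in Homogeneous Tandem Queues with Blocking\\ and Dependent Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The mean cycle time of a tandem system of single-server queues with equal finite buffers and manufacturing blocking is studied. Customers are assumed independent and identically distributed. The service times of one customer along the line form a stationary sequence with finite mean, and may otherwise depend on each other in any way. We give an expression in terms of the distribution of this sequence which determines the mean cycle time up to an absolute constant factor, for every number of servers and every buffer capacity. It leads to a necessary and sufficient condition for the throughput to stay bounded away from zero as the line grows. Finally, the results are applied to identical service times, to exponential times with long-range correlations, and to last-passage percolation with independent stationary rows.
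\end{abstract}

\section{Introduction}

We study a line of $M$ single-server queues separated by buffers of capacity $b$. Different customers are independent, but the service times of one customer at different servers need not be. Such dependence is common, since a long message or a difficult job tends to take long at many stations. The quantity of interest is the mean cycle time, that is, the long-run average time between departures. Its inverse is the throughput.

When the buffers are infinite, the dependence plays no role. Krivulin and Nevzorov \cite{KN} proved, for finite variances, that the mean cycle time is the largest of the mean interarrival and service times, and they observed that the times of one customer may be dependent. For finite buffers they obtained formulas in the case of two servers with no waiting room between them. This leaves the question of what replaces the largest mean in a line of arbitrary length with finite buffers.

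Here the dependence is decisive, as two extreme cases show. Kelly \cite{Kelly} examined lines in which a customer has the same service time at every server. If this time is unbounded, the throughput tends to zero as the line grows, and he studied how fast the buffers must grow to prevent it (see also \cite{PW,Ziedins}). For independent service times with distribution function $F$, Martin \cite{Martin} showed that the throughput stays positive if $\int_0^\infty(1-F(x))^{1/2}dx<\infty$. Following \cite{GGN}, Baslingker, Spivak and Vir\'ag \cite{BSV1,BSV2} recently found the exact condition $\int_0^\infty x^{1/3}(1-F(x))^{2/3}dx<\infty$ for the underlying last-passage problem, together with estimates that are sharp up to constants. Their results concern independent weights.

In this paper, the service times $\tau_1,\dots,\tau_M$ of a customer are only assumed to form a stationary sequence with finite mean $\mu>0$. Let $M\ge2$ and $B=b+1$, and put $\tau_i=0$ for $i>M$. Cut the sequence into blocks of length $\ell$, and let $p_{\ell k}(a)$ be the probability that one of the first $k$ blocks has average greater than $a$. Define
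\begin{equation}\label{alpha}
\alpha=\frac1B\inf\Biggl\{a>0:\ \sum_{\ell=1,2,4,\dots}\ \max_{k\ge1}\,
\min\bigl(B\ell\,p_{\ell k}(a),\,k^{-2}\bigr)\le\frac12\Biggr\}.
\end{equation}
We prove that, under manufacturing blocking, the mean cycle time $\gamma$ of the saturated line satisfies
$$
\max(\mu,c\alpha)\le\gamma\le\mu+C\alpha,
$$
where $c$ and $C$ depend neither on $M$, nor on $b$, nor on the distribution. We also bound $\gamma-\mu$ from both sides when $\alpha/\mu$ is small.

For an infinite stationary sequence this gives a dichotomy, which is decided by the convergence of a series. Either the formula of \cite{KN} is recovered as $b\to\infty$ uniformly in $M$, or the throughput tends to zero as $M\to\infty$ for every $b$. The cases of identical and of independent service times are both covered by this one criterion.

Our starting point is the representation of departure epochs as maxima over paths. For the lower bound, a path is refined scale by scale under a quadratic budget for its changes of slope, an idea used for independent weights in \cite{GGN,BSV1}. The upper bound in \cite{BSV1} exposes independent Poisson layers of weights, and no such layers exist in our setting. We instead describe the optimal path separately at each scale, and bound the total cost of these descriptions by a square function estimate in the manner of Dorronsoro \cite{Dorronsoro} and Jones \cite{Jones}. This requires independence only between customers.

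Section~\ref{sec-2} describes the model. Section~\ref{sec-3} collects auxiliary inequalities, which are used in Section~\ref{sec-4} to derive upper and lower bounds. The main theorem and the dichotomy are in Section~\ref{sec-5}. Section~\ref{sec-6} treats particular systems, and Section~\ref{sec-7} discusses the scope of the results.

\section{Tandem Queues with Finite Buffers}\label{sec-2}

Consider $M\ge2$ servers in series. The first has an infinite buffer, and each of the others has $b\ge0$ waiting places, so that it holds at most $B=b+1$ customers. Under manufacturing blocking, a served customer keeps his server occupied until there is room at the next queue.

Let $\tau_{0n}$ be the $n$th interarrival time, and $\tau_{in}$ the service time of customer $n$ at server $i$. The arrival epochs $D_0(n)$ and the departure epochs $D_i(n)$ of an initially empty system satisfy
\begin{align*}
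D_0(n)&=D_0(n-1)+\tau_{0n},\\
D_i(n)&=\max\bigl(\max(D_{i-1}(n),D_i(n-1))+\tau_{in},\ D_{i+1}(n-B)\bigr),\quad 1\le i\le M,
\end{align*}
where $D_i(n)=0$ if $n\le0$ or $i=M+1$. We write $\tau_i=\tau_{i1}$ and assume the following throughout.
\begin{itemize}
\item[(A)] The vectors $(\tau_{0n},\dots,\tau_{Mn})$, $n\ge1$, are independent and identically distributed (i.i.d.). Their components are nonnegative random variables (r.v.'s) with finite means.
\item[(B)] The line is homogeneous: $(\tau_1,\dots,\tau_{M-1})$ and $(\tau_2,\dots,\tau_M)$ have the same distribution, and $\mu=\E[\tau_1]>0$.
\end{itemize}

Call $(i,n)$, with $1\le i\le M$, a cell of row $n$. A \emph{path} is a sequence of cells joined by steps of three kinds:
\begin{itemize}
\item a \emph{service step} $(i,n-1)\to(i,n)$, of weight $\tau_{in}$;
\item a \emph{transfer} $(i-1,n)\to(i,n)$, of weight $\tau_{in}$;
\item a \emph{blocking step} $(i+1,n-B)\to(i,n)$, of weight $0$.
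\end{itemize}
Every path is required to begin with a service step. Let $W(l,n)$ be the largest total weight of a path from $(1,l)$ to $(1,n)$, and put $W(n)=W(0,n)$, $W(0)=0$. If a path from $(1,0)$ to $(1,N)$ has $K$ blocking steps, then it has $K$ transfers and $N-BK$ service steps.

The family $W(l,n)$ is stationary and superadditive, and $N\mu\le\E[W(N)]\le NM\mu$. By Kingman's theorem \cite{Kingman}, with probability one (w.p.1),
\begin{equation}\label{gamma}
\lim_{N\to\infty}\frac{W(N)}N=\lim_{N\to\infty}\frac{\E[W(N)]}N=\sup_{N\ge1}\frac{\E[W(N)]}N=:\gamma\ge\mu .
\end{equation}
The next statement is a form of the saturation rule \cite{BF}.

\begin{lemma}\label{lem-sat}
The mean cycle time $\lim_{N\to\infty}D_M(N)/N$ exists w.p.1 and equals $\max(\E[\tau_{01}],\gamma)$.
\end{lemma}

\begin{proof}
Iterating the recursions gives $D_M(N)=\max_{1\le r\le N}(D_0(r)+V_r)$, where $V_r$ is the largest weight of a path from $(1,r-1)$ to $(M,N)$. Appending transfers shows that $W(N)\le V_1$. Appending blocking steps shows that $V_r\le W(r-1,N')\le W(N')-W(r-1)$, where $N'=N+(M-1)B$. Hence
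$$
\max(D_0(N),W(N))\le D_M(N)\le W(N')+\max_{1\le r\le N}\bigl(D_0(r)-W(r-1)\bigr).
$$
After division by $N$, both bounds tend to $\max(\E[\tau_{01}],\gamma)$.
\end{proof}

It therefore suffices to evaluate $\gamma$, the mean cycle time of the saturated line.

\section{Preliminary Results}\label{sec-3}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line in proofs. The letter $\ell$ always ranges over $1,2,4,\dots$. We write $x\wedge y=\min(x,y)$, denote the variance by $\D$, and put
$$
u=B\mu,\qquad \sigma_a^2=\D[\tau_1\wedge a].
$$

Set $\tau_{in}=0$ for $i>M$. For $a,v>0$ and integer $k\ge1$, define
\begin{align*}
p_{\ell k}(a)&=\Prob\Bigl\{\max_{1\le r\le k}\bigl(\tau_{(r-1)\ell+1}+\dots+\tau_{r\ell}\bigr)>a\ell\Bigr\},\\
f_\ell(a,v)&=\max_{k\ge1}\,\min\bigl(\ell\,p_{\ell k}(a)/v,\ k^{-2}\bigr),\\
s(a)&=\inf\Bigl\{v>0:\ \sum_\ell f_\ell(a,v)\le1/2\Bigr\}.
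\end{align*}
The function $s$ is nonincreasing and does not depend on $B$. Since $p_{\ell k}(a)\le\Prob\{\tau_1+\dots+\tau_M>a\ell\}$, we have $s(a)\le4M\mu/a$. By monotone convergence, $s(a)\le v$ if and only if $\sum_\ell f_\ell(a,v)\le1/2$. Thus (\ref{alpha}) reads
$$
\alpha=B^{-1}\inf\{a>0:\ s(a)\le1/B\}.
$$
Assumption (B) gives $p_{\ell k}\le kp_{\ell1}$, and so
\begin{equation}\label{sandwich}
1\wedge\bigl(\ell\,p_{\ell1}(a)/v\bigr)\le f_\ell(a,v)\le\bigl(\ell\,p_{\ell1}(a)/v\bigr)^{2/3}.
\end{equation}

\begin{lemma}\label{lem-s}
For $a,v>0$ and integer $j\ge0$, we have
\begin{equation}\label{shift}
\sum_\ell f_\ell(2^ja,2^{-j}v)\le\sum_{\ell\ge2^j}f_\ell(a,v).
\end{equation}
Moreover, $a's(a')\le2as(a)$ for $a'\ge a$, and
\begin{equation}\label{tail}
\E\bigl[\tau_1\ind\{\tau_1>a\}\bigr]\le2a\sum_\ell\ell\,p_{\ell1}(a)\le as(a).
\end{equation}
\end{lemma}

\begin{proof}
Each of the first $k$ blocks of length $\ell$ lies in one of the first $k$ blocks of length $2^j\ell$. Hence $p_{\ell k}(2^ja)\le p_{2^j\ell,k}(a)$, which gives (\ref{shift}). It follows that $s(2^ja)\le2^{-j}s(a)$, and monotonicity yields the second claim. The first inequality in (\ref{tail}) holds because $x\le2a\sum_\ell\ell\,\ind\{x>a\ell\}$ for $x>a$. If $v>s(a)$, then all $f_\ell(a,v)<1$, and (\ref{sandwich}) gives $\sum_\ell\ell\,p_{\ell1}(a)\le v/2$. This proves the second one.
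\end{proof}

The following standard inequality bounds the gain from choosing a sum after its terms have been observed.

\begin{lemma}\label{lem-code}
Let $\eta_1,\dots,\eta_N$ be independent random vectors, and let $H$ be a function on a finite set $\Theta$ with $\sum_\theta e^{-H(\theta)}\le1$. For each $\theta\in\Theta$, let $\phi_n^\theta$ be a function of $\eta_n$ with $|\phi_n^\theta|\le t$, and put
$$
m(\theta)=\sum_{n=1}^N\bigl(\E[\phi_n^\theta]+\E[(\phi_n^\theta)^2]/t\bigr).
$$
Then for any random element $\vartheta$ of $\Theta$,
$$
\E\Bigl[\sum_{n=1}^N\phi_n^\vartheta\Bigr]\le\E[m(\vartheta)]+t\,\E[H(\vartheta)].
$$
\end{lemma}

\begin{proof}
Put $Z_\theta=(\sum_n\phi_n^\theta-m(\theta))/t-H(\theta)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, independence gives $\E[e^{Z_\theta}]\le e^{-H(\theta)}$. By Jensen's inequality, $\exp\E[Z_\vartheta]\le\sum_\theta\E[e^{Z_\theta}]\le1$.
\end{proof}

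The next lemma says that a curve of finite length is nearly straight at most scales. It is a version of estimates in \cite{Dorronsoro,Jones}. Given $z\colon{\mathbb R}\to{\mathbb R}^2$ and a grid $x_r=x_0+rL$, $r\in{\mathbb Z}$, let $\bar z$ be the piecewise linear interpolation of $z$ on this grid, and put
$$
\beta_r=|z(x_{r+1})-2z(x_r)+z(x_{r-1})|+\max_{[x_r,x_{r+1}]}|z-\bar z|,
\qquad e_L=\frac1L\sum_r\beta_r^2 .
$$

\begin{lemma}\label{lem-curve}
Let $z$ be $1$-Lipschitz, and constant on $(-\infty,0]$ and on $[\Lambda,\infty)$. Then one can choose $x_0\in(-L,0]$ for each $L=1,2,4,\dots$ so that $\sum_Le_L\le C\Lambda$.
\end{lemma}

\begin{proof}
For $h\in\{2^j:j\in{\mathbb Z}\}$, let $\Delta_h(x)=z(x+h)-2z(x)+z(x-h)$ and $I_h=h^{-2}\int|\Delta_h|^2$. The function $\Delta_h/h$ is obtained from $z'$ by a Fourier multiplier of modulus $4\sin^2(h\omega/2)/|h\omega|$. The sum over $h$ of the squares of these moduli is bounded in $\omega$. By Plancherel's theorem, $\sum_hI_h\le C\int|z'|^2\le C\Lambda$.

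Fix $L$ and put $h_j=2^{-j}L$. When the mesh of an interpolation is halved from $2h$ to $h$, its value at a new node $x$ changes by $|\Delta_h(x)|/2$. Therefore
$$
\beta_r\le\sum_{j\ge0}\max\bigl\{|\Delta_{h_j}(x)|:\ x\in(x_0+h_j{\mathbb Z})\cap[x_r,x_{r+1})\bigr\},
$$
and the Cauchy--Schwarz inequality gives
$$
\sum_r\beta_r^2\le C\sum_{j\ge0}2^{j/2}\sum_{x\in x_0+h_j{\mathbb Z}}|\Delta_{h_j}(x)|^2 .
$$
The average of the inner sum over $x_0\in(-L,0]$ is $h_jI_{h_j}$. Hence $e_L\le C\sum_j2^{-j/2}I_{h_j}$ for some $x_0$. It remains to sum over $L$.
\end{proof}

\section{Bounds on the Mean Cycle Time}\label{sec-4}

We begin with the upper bound. Fix $a>0$, and let $\pi$ be a path that attains $W(N)$, with ties broken by a fixed rule. Let $K$ be its number of blocking steps.

An \emph{$\ell$-block} is a set of the form $\{(r-1)\ell+1,\dots,r\ell\}$ with $r\ge1$. It is \emph{heavy} in row $n$ if the sum of $\tau_{in}$ over it exceeds $a\ell$. By (B), the probability that one of $k$ given consecutive $\ell$-blocks is heavy in a given row is at most $p_{\ell k}(a)$. Let $R_\ell$ be the number of rows among $1,\dots,N$ in which $\pi$ visits a heavy $\ell$-block.

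\begin{lemma}\label{lem-heavy}
If $s(a)<v\le2$, then
$$
\sum_\ell\ell\,\E[R_\ell]\le C(vN+\E[K])+O(1),
$$
where the term $O(1)$ does not depend on $N$.
\end{lemma}

\begin{proof}
Write $f_\ell=f_\ell(a,v)$. If $f_\ell=0$, then $R_\ell=0$ w.p.1. If $\ell\ge M$, then $\E[R_\ell]\le Np_{\ell1}(a)$, and by (\ref{tail}) these $\ell$ contribute at most $vN/2$. For each of the finitely many remaining $\ell$, let $k_\ell$ be the largest power of two with $k_\ell^{-2}>f_\ell$. By the definition of $f_\ell$,
\begin{equation}\label{kl}
\ell\,p_{\ell k_\ell}(a)/v\le k_\ell^{-2},\qquad \sum_\ell k_\ell^{-2}\le4\sum_\ell f_\ell\le2 .
\end{equation}

Place the cell $(i,n)$ at the point $(vn,i)$ of the plane. A path from $(1,0)$ to $(1,N)$ with $K$ blocking steps becomes a broken line of length $\Lambda\le vN+2K$. Let $z$ be its parametrization by arc length, extended by constants, and choose the grids by Lemma~\ref{lem-curve}.

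\emph{Description of the path at one scale.} Fix $\ell$, and put $k=k_\ell$, $w=k\ell$ and $L=L_\ell=k^2\ell$. Take the grid of mesh $L$, and let $J$ be the least index with $x_J\ge\Lambda$, so that $JL\le\Lambda+2L$. Define
$$
q_r=\lfloor z(x_r)/w\rfloor\in{\mathbb Z}^2,\qquad m_r=1+\lfloor\beta_r/w\rfloor .
$$
The \emph{code} of the path is the list $\theta=(m_r,q_{r+1})_{0\le r<J}$. The points $q_{-1}=q_0$ are the same for all paths, and each coordinate of $q_{r+1}-2q_r+q_{r-1}$ is at most $m_r+2$ in absolute value. Choose an absolute constant $C'$ with $\sum_{m\ge1}(2m+5)^2e^{-C'm}\le1/2$, and put $H(\theta)=C'\sum_rm_r$. Then $\sum_\theta e^{-H(\theta)}\le\sum_{J\ge1}2^{-J}=1$.

On $[x_r,x_{r+1}]$, the curve stays within distance $(m_r+2)w$ of the segment from $wq_r$ to $wq_{r+1}$. This segment has length at most $3kw$, and $m_r\le4k$ because $\beta_r\le3L$. Hence this neighbourhood of the segment meets at most $Cm_rk$ of the squares $(jw,(j+1)w]\times(j'w,(j'+1)w]$. Each square contains cells of at most $3w/v$ rows, and in each row it covers at most $k$ consecutive $\ell$-blocks.

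Let $\phi_n^\theta$ be the indicator that row $n$ has a heavy $\ell$-block in one of these squares, for some $r<J$. For fixed $\theta$, it depends on row $n$ only, and by (\ref{kl}),
$$
\sum_n\E[\phi_n^\theta]\le\sum_rCm_rk\cdot\frac{3k\ell}{v}\,p_{\ell k}(a)\le C\sum_rm_r .
$$
If $\vartheta$ is the code of $\pi$, then $R_\ell\le\sum_n\phi_n^\vartheta$. Lemma~\ref{lem-code} with $t=1$ gives $\E[R_\ell]\le C\,\E[\sum_rm_r]$.

\emph{Summation over scales.} By the Cauchy--Schwarz inequality,
$$
\ell\sum_{r=0}^{J-1}m_r\le\ell J+\frac1k\sum_{r=0}^{J-1}\beta_r
\le\frac{\Lambda}{k^2}+2\ell+\frac1k\sqrt{(\Lambda+2L)\,e_L}.
$$
Different $\ell$ with the same $L_\ell=L$ have different powers of two $k_\ell$. For sums over such $\ell$ we thus have $(\sum k_\ell^{-1})^2\le4\sum k_\ell^{-2}$. By (\ref{kl}) and Lemma~\ref{lem-curve},
$$
\sum_\ell k_\ell^{-1}\sqrt{e_{L_\ell}}\le\Bigl(8\sum_Le_L\Bigr)^{1/2}\le C\sqrt\Lambda .
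$$
Consequently, $\sum_\ell\ell\sum_rm_r\le C\Lambda+O(1)$ for every path, and the lemma follows.
\end{proof}

The service times truncated at $a$ are handled by chaining with truncation, following the method of Ossiander \cite{Ossiander}. Put $y_n=i$ if $\pi$ makes a service step into $(i,n)$, and $y_n=*$ if it makes no service step into row $n$. Let $\xi_n(i)=\tau_{in}\wedge a-\E[\tau_1\wedge a]$ and $\xi_n(*)=0$.

\begin{lemma}\label{lem-light}
We have
$$
\E\Bigl[\sum_{n=1}^N\xi_n(y_n)\Bigr]\le C\bigl(a\,\E[K]+\sigma_a^2N/a+a\bigr).
$$
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_a$, and assume $\sigma>0$, the other case being trivial. Take $h_0=4^J$ with $a^2/\sigma^2\le h_0<4a^2/\sigma^2$. For $0\le j\le J$, put $h_j=4^{-j}h_0$ and $a_j=2^{-j}a$, so that $h_j\sigma^2\le4a_j^2$.

The sequence $y$ is generated by $3K$ events of three types, taken in the order of the path. A transfer in row $n$ gives the event ``raise the server number'', dated $n+1$. A blocking step from row $n$ gives ``switch to $*$'', dated $n+1$, and ``resume one server lower'', dated $n+B+1$. Then $y_n$ is the state after all events dated at most $n$. We use this rule also for $n>N$.

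Divide the dates into periods of length $h_j$. The \emph{code of order $j$} lists the types of the events and the periods in which they fall. The code of order $0$ can be written as a word of length $\lambda=3K+\lceil(N+1)/h_0\rceil$ in four letters, one of which marks the end of a period. Each such word has at most $4^{j\lambda}$ refinements of order $j$. Hence $H_j=(j+2)\lambda\log4$ satisfies the condition of Lemma~\ref{lem-code}.

Let $y_n^j$ be the value of $y$ at the end of the period of length $h_j$ that contains $n$. If this period has no events, let $U_n^j$ be empty. Otherwise, let $U_n^j$ consist of the states just before and just after its events. Both $y^j$ and $U^j$ are determined by the code of order $j$, and $\sum_n|U_n^j|\le6Kh_j$. For $j<J$, the states $y_n,y_n^j,y_n^{j+1}$ coincide if $U_n^j$ is empty, and belong to $U_n^j$ otherwise.

Put $\xi_n^j=\xi_n\ind\{|\xi_n|\le a_j\}$ and $Z_j=\sum_{n\le N}(\xi_n^j(y_n)-\xi_n^j(y_n^j))$. Then $\xi_n^0=\xi_n$ and $Z_J=0$. For $j<J$ we have $Z_j-Z_{j+1}\le\sum_n\phi_n$, where
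$$
\phi_n=2\max_{i\in U_n^j}\bigl|\xi_n^j(i)-\xi_n^{j+1}(i)\bigr|+\xi_n^{j+1}(y_n^{j+1})-\xi_n^{j+1}(y_n^j),
$$
and an empty maximum is zero. For a fixed code of order $j+1$, the r.v. $\phi_n$ depends on row $n$ only, and $|\phi_n|\le3a_j$. Both $\E|\xi_n^j(i)-\xi_n^{j+1}(i)|$ and $|\E[\xi_n^{j+1}(i)]|$ are at most $\sigma^2/a_{j+1}$. Therefore
$$
\E[\phi_n]\le8|U_n^j|\sigma^2/a_j,\qquad \E[\phi_n^2]\le16|U_n^j|\sigma^2 .
$$
Lemma~\ref{lem-code} with $t=3a_j$ now gives
$$
\E[Z_j-Z_{j+1}]\le C\,\E[K]\,h_j\sigma^2/a_j+3a_j\E[H_{j+1}]\le C(j+1)a_j\E[\lambda].
$$
Summing over $j$, we get $\E[Z_0]\le Ca\,\E[\lambda]$. The same lemma with $t=a$ gives $\E[\sum_n\xi_n(y_n^0)]\le\sigma^2N/a+Ca\,\E[\lambda]$. Adding these bounds and using $a\lambda\le3aK+\sigma^2N/a+a$ completes the proof.
\end{proof}

\begin{lemma}\label{lem-upper}
There is an absolute constant $C_0\ge1$ such that, whenever $s(a)\le1$,
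$$
\gamma\le\max(\mu,C_0a/B)+C_0\bigl(as(a)+\sigma_a^2/a\bigr).
$$
\end{lemma}

\begin{proof}
Let $X_n$ be the weight that $\pi$ collects in row $n$, and $d_n$ its number of transfers there. Let $\chi_{\ell n}$ be the indicator that $\pi$ visits a heavy $\ell$-block in this row. With $\tau_{*,n}=0$, we claim that
\begin{equation}\label{row}
X_n\le\tau_{y_n,n}\wedge a+4ad_n+2a\sum_\ell\ell\chi_{\ell n}.
\end{equation}
We use the inequality $x\le x\wedge t+\sum_{j\ge0}2^jt\,\ind\{x>2^jt\}$. If $d_n=0$, then $X_n=\tau_{y_n,n}$, and $X_n>a\ell$ implies $\chi_{\ell n}=1$. In this case take $t=a$. If $d_n\ge1$, let $\ell_0$ be the power of two with $d_n<\ell_0\le2d_n$. The weight $X_n$ comes from at most $\ell_0$ consecutive cells. For $\ell\ge\ell_0$, these meet at most two $\ell$-blocks, so $X_n>2a\ell$ implies $\chi_{\ell n}=1$. In this case take $t=2a\ell_0$.

Sum (\ref{row}) over $n$, and recall that there are $N-BK$ service steps. For $s(a)<v\le2$, Lemmas~\ref{lem-heavy} and~\ref{lem-light} give
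$$
\E[W(N)]\le\mu(N-B\,\E[K])+C_0a\,\E[K]+C_0N\bigl(av+\sigma_a^2/a\bigr)+O(1).
$$
Since $0\le BK\le N$, the first two terms add up to at most $N\max(\mu,C_0a/B)$. Divide by $N$, let $N\to\infty$, and then let $v\downarrow s(a)$.
\end{proof}

We turn to lower bounds. The first two use only servers $1$ and $2$. Put
$$
\delta^2=\E\bigl[(\tau_1\wedge u-\tau_2\wedge u)^2\bigr].
$$

\begin{lemma}\label{lem-two}
We have $\gamma-\mu\ge\frac12\E[(\tau_1-u)^+]$ and $\gamma-\mu\ge c\,\delta^2/u$.
\end{lemma}

\begin{proof}
Build a path by repeating the following move. From $(1,n-1)$, go to $(1,n)$, and if $\tau_{2n}>u$, continue through $(2,n)$ to $(1,n+B)$. Successive moves are i.i.d., so the law of large numbers gives
$$
\gamma\ge\frac{\mu+\E[\tau_2\ind\{\tau_2>u\}]}{1+B\,\Prob\{\tau_2>u\}}
=\mu+\frac{\E[(\tau_2-u)^+]}{1+B\,\Prob\{\tau_2>u\}}.
$$
The denominator is at most $2$ by Markov's inequality. This proves the first bound.

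Next, let $\zeta_n=\tau_{1n}-\tau_{2n}$ and $\psi=\E[1\wedge(\zeta_1/u)^2]$. Then $\delta^2/u^2\le\psi\le2/B$, and we may assume $\psi>0$. A path from $(1,0)$ to $(1,T+B+1)$ can make its service steps in rows $2,\dots,T+1$ at whichever of the two servers has the larger sum. By (\ref{gamma}),
$$
(T+B+1)(\gamma-\mu)\ge\tfrac12\,\E|\zeta_1+\dots+\zeta_T|-2u .
$$
For independent r.v.'s with zero means, the Marcinkiewicz--Zygmund inequality \cite[Section~10.3]{CT} states that $\E|\sum\zeta_n|\ge c\,\E[(\sum\zeta_n^2)^{1/2}]$. Let $Q=\sum_{n\le T}1\wedge(\zeta_n/u)^2$. If $T\psi\ge1$, then $\E[Q^2]\le2(T\psi)^2$, and H\"older's inequality gives $\E[\sqrt Q]\ge\sqrt{T\psi/2}$. Thus $\E|\sum\zeta_n|\ge cu\sqrt{T\psi}$. For $T=\lceil C/\psi\rceil$ with $C$ large, we get $(T+B+1)(\gamma-\mu)\ge u$, while $T+B+1\le(C+4)/\psi$. Hence $\gamma-\mu\ge cu\psi$.
\end{proof}

\begin{lemma}\label{lem-lower}
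There are absolute constants $c_1,C_1>0$ such that, for $a\ge C_1u$,
$$
\gamma-\mu\ge c_1a\min(s(a),1/B).
$$
\end{lemma}

\begin{proof}
It suffices to show that $0<v<\min(s(a),1/(4B))$ implies
\begin{equation}\label{goal}
3(\gamma-\mu)\ge(a/4000-4u)\,v .
\end{equation}

\emph{Choice of scales.} Put $\varepsilon=1/20$. Since $\sum_\ell f_\ell(a,v)>1/2$, there are finitely many numbers $0<g_\ell\le f_\ell(a,v)$ with sum $\varepsilon$. For these $\ell$, let $k_\ell$ attain the maximum in $f_\ell(a,v)$, and let $T_\ell$ be the power of two with $vg_\ell/2<\ell/T_\ell\le vg_\ell$.

Among the $\ell$ with the same $T_\ell$, keep only the largest. Then split the remaining $\ell$ by the residue of $\log_2T_\ell$ modulo $5$, and keep the class with the largest sum of $\ell/T_\ell$. These two steps reduce this sum by a factor of at most $10$. The retained $T_\ell$ differ by factors of at least $32$, and
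\begin{equation}\label{scales}
\frac1{T_\ell}\le p_{\ell k_\ell}(a),\qquad
\frac{\varepsilon v}{20}\le\sum_\ell\frac{\ell}{T_\ell}\le\varepsilon v,\qquad
\sum_\ell\Bigl(\frac{k_\ell\ell}{T_\ell}\Bigr)^2\le\varepsilon v^2 .
\end{equation}
The last inequality uses $k_\ell^2g_\ell\le1$.

\emph{Tests.} A window for $\ell$ is a set of $(k_\ell\ell)\wedge M$ consecutive servers, cut from its left end into pieces of length $\ell$. The last piece may be shorter. A test of row $n$ in this window succeeds if some piece has sum greater than $a\ell$ in this row, and an independent coin with success probability $1/(T_\ell\,p_{\ell k_\ell}(a))$ also succeeds. By (B), a test in any fixed window succeeds with probability exactly $1/T_\ell$. We observe only whether it succeeds and, if so, the position of the first such piece.

Each test below concerns one row and is chosen on the basis of earlier outcomes. Hence, given all outcomes so far, a row without a success has, together with its coins, its original distribution conditioned on the failure of the tests applied to it.

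\emph{A broken line.} Let $N$ be the largest $T_\ell$. We build a piecewise linear function $Y\colon[0,N]\to[1,M]$, together with some marked rows and reserved intervals. Start with $Y\equiv1$, and treat the retained $\ell$ in decreasing order of $T_\ell$.

At the stage $\ell$, write $T=T_\ell$ and $k=k_\ell$. Call a period $[rT,(r+1)T]\subset[0,N]$ \emph{active} if it meets no interval reserved at earlier stages and $|Y'|\le v$ on it. All earlier breakpoints of $Y$ are multiples of $T$ or lie in reserved intervals, so $Y$ is linear on every period that meets no such interval.

In each active period, test the rows $n$ with $rT+T/4<n\le rT+3T/4$ in turn, using a window that contains $\lfloor Y(n)\rfloor$, and stop at the first success. Suppose that it occurs in row $n$, and that the piece found starts at server $i$. Mark row $n$ and reserve $[n,n+4B\ell]$. Replace $Y$ on this period by the two-piece linear function with the same end values and with $Y(n)=i$.

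The reserved interval lies inside the period, since $4B\ell\le\varepsilon T$. Thus all reserved intervals are disjoint, and the value of $Y$ at a marked row is never changed again. The value $Y(n)$ has moved by at most $k\ell$. Hence the slope has changed by at most $4k\ell/T\le v$, and $\int(Y')^2$ has grown by at most $6(k\ell)^2/T$, because the change of slope has integral zero over the period. By (\ref{scales}), at all times
$$
|Y'|\le2v,\qquad \int_0^N(Y')^2\le6\varepsilon v^2N .
$$

At the stage $\ell$, the periods that meet reserved intervals therefore have total length at most
$$
\sum_{\ell':\,T_{\ell'}>T}\frac N{T_{\ell'}}\,(4B\ell'+2T)\le\Bigl(\varepsilon+\frac2{31}\Bigr)N,
$$
and the other inactive periods have total length at most $6\varepsilon N$. So at least half of the periods are active.

A row being tested has had no earlier success, and the unconditional success probabilities of its earlier tests add up to at most $1/(31T)$. The present test thus succeeds with conditional probability at least $1/(2T)$. An active period then yields a marked row with probability at least $1-e^{-1/4}>1/5$. The expected total weight of the pieces found is consequently at least
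\begin{equation}\label{prize}
\sum_\ell\frac N{2T_\ell}\cdot\frac{a\ell}5\ge\frac{avN}{4000}.
\end{equation}

\emph{A path.} Let $n_1<\dots<n_m$ be the marked rows, and let $[i_r,j_r]$ be the piece found in row $n_r$, at the stage $\ell_r$. Put $n_0=0$, $n_{m+1}=N$ and $i_0=j_0=i_{m+1}=j_{m+1}=1$. From $(j_r,n_r)$, make $(j_r-i_{r+1})^+$ blocking steps, then service steps up to row $n_{r+1}$, and then transfers up to server $j_{r+1}$.

No blocking steps are needed for $r=0$. For $r\ge1$, the bound $|Y'|\le2v$ gives
$$
(j_r-i_{r+1})^+\le\ell_r+2v(n_{r+1}-n_r).
$$
Since $4B\ell_r\le n_{r+1}-n_r$ and $4Bv\le1$, the blocking steps cover at most three quarters of these $n_{r+1}-n_r$ rows. The path is thus well defined, and it collects every piece found. It has at most $(2+\varepsilon)vN$ blocking steps, and $m\le\varepsilon vN$. Hence it makes at least $(1-3Bv)N$ service steps into unmarked rows.

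The path is determined by the outcomes of the tests. Given these outcomes, an unmarked row is conditioned on an event $G$ with $\Prob(G^c)\le\sum_\ell1/T_\ell\le v$. For any cell of this row, Lemma~\ref{lem-two} gives
$$
\E[\tau_{in}\mid G]\ge\mu-\E[\tau_{in}\ind_{G^c}]\ge\mu-uv-\E[(\tau_1-u)^+]\ge\mu-uv-2(\gamma-\mu).
$$
Combining this with (\ref{gamma}) and (\ref{prize}), we obtain
$$
\gamma\ge\mu(1-3Bv)-uv-2(\gamma-\mu)+av/4000,
$$
which is (\ref{goal}).
\end{proof}

\section{Evaluation of the Mean Cycle Time}\label{sec-5}

The bounds of the previous section combine into our main result.

\begin{theorem}\label{main}
There are absolute constants $0<c<1<C$ such that, for all $M\ge2$, all $b\ge0$, and all distributions satisfying (A) and (B),
\begin{equation}\label{main1}
\max(\mu,c\alpha)\le\gamma\le\mu+C\alpha,
\end{equation}
where $\alpha$ is given by (\ref{alpha}). If $\alpha<c\mu$, then in addition, with $u=(b+1)\mu$,
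\begin{equation}\label{main2}
c\Bigl(\frac{\delta^2}u+u\,s(Cu)\Bigr)\le\gamma-\mu\le C\Bigl(\frac{\sigma_u^2}u+u\,s(cu)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $0<a<B\alpha$, so that $s(a)>1/B$. If $a\ge C_1u$, Lemma~\ref{lem-lower} gives $\gamma\ge c_1a/B$. Otherwise $\gamma\ge\mu\ge a/(C_1B)$. Letting $a\uparrow B\alpha$ proves the lower bound in (\ref{main1}).

Now let $a_0>B\alpha$, so that $s(a_0)\le1/B$, and put $a=\max(a_0,u/C_0)$. By Lemma~\ref{lem-s}, $as(a)\le2a_0/B$ and
$$
\frac{\sigma_a^2}a\le\frac{\E[(\tau_1\wedge a)^2]}a
\le\frac{a_0\mu}a+\E\bigl[\tau_1\ind\{\tau_1>a_0\}\bigr]\le(C_0+1)\frac{a_0}B .
$$
Also, $\max(\mu,C_0a/B)\le\mu+C_0a_0/B$. Lemma~\ref{lem-upper} gives $\gamma\le\mu+Ca_0/B$, and we let $a_0\downarrow B\alpha$.

To prove (\ref{main2}), fix a sufficiently small $c\le1/C_0$, and then a sufficiently large $C\ge\max(C_1,C_0/c)$. If $\alpha<c\mu$, then $s(Cu)\le s(cu)\le1/B$. The upper bound follows from Lemma~\ref{lem-upper} with $a=cu$, since $\sigma_{cu}\le\sigma_u$. The lower bound follows by averaging the second bound of Lemma~\ref{lem-two} and that of Lemma~\ref{lem-lower} with $a=Cu$.
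\end{proof}

Suppose now that the customers carry i.i.d. copies of an infinite stationary sequence $\tau_1,\tau_2,\dots$ of nonnegative r.v.'s with mean $0<\mu<\infty$. Let $\gamma(M,B)$ refer to the line formed by the first $M$ servers. Define $p^\infty_{\ell k}$ and $f^\infty_\ell$ from the whole sequence, and consider the condition
\begin{equation}\label{crit}
\sum_{\ell=1,2,4,\dots}\ \max_{k\ge1}\,\min\bigl(\ell\,p^\infty_{\ell k}(a),\,k^{-2}\bigr)<\infty
\quad\text{for some }a>0.
\end{equation}

\begin{corollary}\label{cor-dich}
If (\ref{crit}) holds, then $\sup_M\gamma(M,B)$ is finite for every $B$ and tends to $\mu$ as $B\to\infty$. If (\ref{crit}) fails, then $\gamma(M,B)\to\infty$ as $M\to\infty$ for every $B$.
\end{corollary}

\begin{proof}
As $M$ grows, $\sum_\ell f_\ell(a,v)$ increases to $\sum_\ell f^\infty_\ell(a,v)$. The convergence of the latter series does not depend on $v$.

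Let (\ref{crit}) hold for $a$, and fix $v>0$. By (\ref{shift}), there is $j_0$ such that $s(2^ja)\le2^{-j}v$ for all $j\ge j_0$ and all $M$. Taking the least $j\ge j_0$ with $2^j\ge vB$, we get $\alpha\le a\max(2^{j_0}/B,2v)$ for all $M$. Since $v$ is arbitrary, the first claim follows from (\ref{main1}).

If (\ref{crit}) fails, then for each $a$ we have $s(a)>1/B$ for all large $M$. Hence $\alpha\to\infty$.
\end{proof}

Put $q_\ell=\ell\,\Prob\{\tau_1+\dots+\tau_\ell>a\ell\}$. By (\ref{sandwich}), the convergence of $\sum_\ell q_\ell$ for some $a$ is necessary for (\ref{crit}), and that of $\sum_\ell q_\ell^{2/3}$ is sufficient.

\section{Particular Tandem Systems}\label{sec-6}

In this section, $x\asymp y$ means that $x/y$ lies between two positive absolute constants. We first take the model of Kelly \cite{Kelly}, for which the theorem gives an estimate uniform in $M$, $b$ and the distribution.

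\begin{corollary}
If $\tau_{1n}=\dots=\tau_{Mn}$ for all $n$, then
$$
\gamma\asymp\mu+\frac1B\,\E\Bigl[\max_{1\le n\le MB}\tau_{1n}\Bigr].
$$
\end{corollary}

\begin{proof}
Here $p_{\ell k}(a)=\Prob\{\tau_1>a,\ \ell<M\tau_1/a\}$ for all $k$, so $s(a)=2\sum_\ell\ell\,p_{\ell1}(a)$. With $t(a)=\E[\tau_1\ind\{\tau_1>a\}]$, this gives $Mt(a)\le as(a)\le4Mt(a)$.

Let $Z$ be the maximum in the statement. If $s(a)\le1/B$, then $\E[Z]\le a+MBt(a)\le2a$. Conversely, for $a=8\E[Z]$ we have $\E[Z]\ge MBt(a)\Prob\{Z\le a\}\ge\frac78MBt(a)$, whence $s(a)\le1/B$. Thus $\E[Z]/2\le B\alpha\le8\E[Z]$.
\end{proof}

The next family lies between identical and independent service times. Let $(G_i)$ and $(G_i')$ be independent copies of a stationary standard Gaussian sequence with correlation function $\rho$. Then $\tau_i=(G_i^2+G_i'^2)/2$ is exponential with mean one, and the correlation of $\tau_i$ and $\tau_{i+k}$ is $\rho(k)^2$.

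\begin{corollary}
Let $\rho$ be nonnegative and nonincreasing, and put $\kappa_m=(\rho(0)+\dots+\rho(m-1))/m$. Then
$$
\gamma\asymp1+\frac1B\max_{1\le m\le M}\kappa_m\log(3Bm).
$$
In particular, for fixed $b$ the throughput stays bounded away from zero as $M\to\infty$ if and only if $\rho(k)=O(1/\log k)$.
\end{corollary}

\begin{proof}
Let $\lambda_m$ be the largest eigenvalue of the correlation matrix of $G_1,\dots,G_m$. The row sums of this matrix show that $m\kappa_m\le\lambda_m\le2m\kappa_m$. The sum $S_m=\tau_1+\dots+\tau_m$ is a linear combination of independent standard exponential r.v.'s, with the eigenvalues as coefficients. Hence $\E[e^{S_m/(2\lambda_m)}]\le e^{m/\lambda_m}$, and
$$
e^{-x/\lambda_m}\le\Prob\{S_m>x\}\le e^{-(x-2m)/(2\lambda_m)},\qquad x>0.
$$

Let $\Gamma>1$ be the maximum in the statement. For $a=2+12\Gamma$ and $m=\ell\wedge M$, we get $p_{\ell1}(a)\le(3Bm)^{-3\ell/m}\le(3B\ell)^{-3}$. By (\ref{sandwich}), $\sum_\ell f_\ell(a,1/B)\le\frac19\sum_\ell\ell^{-4/3}<1/2$. Thus $B\alpha\le14\Gamma$.

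Now let $m$ attain the maximum, let $m\le\ell<2m$, and take $a=\Gamma/6$. Then $p_{\ell1}(a)\ge\Prob\{S_m>2am\}\ge(3Bm)^{-1/3}$, so that $f_\ell(a,1/B)>1/2$. Thus $B\alpha\ge\Gamma/6$.

The last claim holds because $\rho(m)\le\kappa_m$, while $\rho(k)=O(1/\log k)$ implies $\kappa_m=O(1/\log m)$.
\end{proof}

For example, let $\rho(k)=(\log(e+k))^{-\eta}$ with $0<\eta<1$. Then the throughput stays bounded away from zero exactly when $B$ grows at least in proportion to $(\log M)^{1-\eta}$.

Finally, we return to infinite buffers, in the setting of Corollary~\ref{cor-dich}. Let $P(n)$ be the time that $n$ waiting customers need to pass through $n$ servers. It is the last-passage time from $(1,1)$ to $(n,n)$ in an array with i.i.d. stationary rows.

\begin{corollary}\label{cor-lpp}
We have
$$
\sup_M\gamma(M,1)\le\sup_n\frac{\E[P(n)]}n\le2\sup_M\gamma(M,1).
$$
Hence $\E[P(n)]=O(n)$ if and only if (\ref{crit}) holds.
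\end{corollary}

\begin{proof}
Take $B=1$. For $M=n\ge2$, appending $n-1$ blocking steps to a last-passage path gives $\E[P(n)]\le\E[W(2n-1)]\le2n\gamma(n,1)$. Also, $\E[P(1)]=\mu$.

Conversely, the array $\tau'_{in}=\tau_{i+n-1,n}$ has the same distribution as the original one. The map $(i,n)\mapsto(i+n-1,n)$ sends the cells in rows $1,\dots,N$ of any path from $(1,0)$ to $(1,N)$ to distinct cells of a coordinatewise nondecreasing chain from $(1,1)$ to $(N,N)$. Therefore $\E[W(N)]\le\E[P(N)]$ for every $M$.
\end{proof}

\section{Concluding Remarks}\label{sec-7}

For independent service times, Corollary~\ref{cor-lpp} and \cite[Theorem~1]{BSV1} show that (\ref{crit}) is equivalent to the integral condition of that paper. Since $P(n)$ is unchanged by transposing the array, the corollary also covers infinite-buffer systems with i.i.d. servers, each of which has an arbitrary stationary sequence of service times with finite mean.

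Under communication blocking, a blocking step into $(i,n)$ has weight $\tau_{in}$. For $b\ge1$, it is then equivalent to a blocking step over $B-1$ rows followed by a service step. The mean cycle time of the saturated line therefore lies between $\gamma(M,B)$ and $\gamma(M,B-1)$. Replacing $B$ by $B-1$ at most doubles $\alpha$, so (\ref{main1}) holds in this case too.

The two sides of (\ref{main2}) do not always match. If $\sigma_u>0$, then $\delta^2=2(1-r)\sigma_u^2$, where $r$ is the correlation of $\tau_1\wedge u$ and $\tau_2\wedge u$. When $r$ is bounded away from one, the two sides agree up to constant factors in the value and in the argument of $s$. Some restriction of this kind is necessary. Indeed, for identical service times with values in $[1,2]$ and $b\ge1$, a blocking step omits at least as much weight as a transfer adds, so $\gamma=\mu$ whatever the variance. The estimate (\ref{main1}) needs no such restriction.

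Homogeneity is used in an essential way in Lemma~\ref{lem-lower}. Finding a two-sided estimate for lines with unequal servers and unequal buffers remains an open problem.

\end{document}
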